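\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assume}{Assumption}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Dcal}{\mathcal{D}}

\title{On-the-fly model hyperreduction for large-scale optimization:\\ global convergence with an optimal number of high-dimensional solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present a trust-region method for optimization governed by a large nonlinear system, in which the reduced basis and the empirical quadrature rule are built during the optimization. For a method of this type, Wen and Zahr proved that a subsequence of the gradients tends to zero, provided the hyperreduced models are stable. Our method needs no hypothesis on the reduced or hyperreduced models, and the whole sequence of gradients tends to zero. Suppose the primal and adjoint residuals have $p\ge2$ bounded derivatives and the solution manifold has Kolmogorov widths $O(n^{-s})$ with $s\ge1/2$. Then the method reaches a gradient of norm at most $\eps$ after $O(\eps^{-p/((2p-1)s)})$ high-dimensional solves, with no explicit dependence on the number of parameters or states. We prove a matching lower bound for randomized projection-based methods that make polynomially many reduced evaluations. For analytic problems with a fixed number of parameters, the number of solves, the number of full-mesh evaluations, and the size of the sample mesh are all polylogarithmic in $1/\eps$ and the number of elements.
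\end{abstract}

\section{Introduction}
In optimization constrained by partial differential equations (PDEs), most of the work goes into solving the discretized equation, called the high-dimensional model (HDM), and its adjoint. A projection-based reduced-order model replaces these solves by small problems posed on the span of earlier solutions. For nonlinear equations it is combined with hyperreduction, such as the empirical quadrature procedure (EQP) \cite{YP}, so that only a few elements of the mesh have to be visited.

The reduced model can be trained before or during the optimization. Training beforehand has a quantitative theory: greedy bases inherit the algebraic or exponential decay of the Kolmogorov widths of the solution manifold \cite{Binev,DPW}. Each greedy step, however, searches the entire parameter domain. On-the-fly methods \cite{AFS,YM,ZF,QGVW,ZCK,KMOSV,LCZ} take snapshots only where the optimizer goes. Several of them are globally convergent, and the decay of the widths has been invoked informally to explain their efficiency \cite{Keil}. We know of no theorem that bounds their number of HDM solves in terms of the widths.

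The closest earlier work is the EQP/TR method of Wen and Zahr \cite{WZ}, which places hyperreduced models in the inexact trust-region framework of \cite{KHRB}. It was extended to problems with side constraints in \cite{WZ2}. The main theorem of \cite{WZ} states that the trust-region centers satisfy $\liminf_k\norm{\nabla f(\mu_k)}=0$, where $f$ is the unreduced objective. That theorem assumes that the hyperreduced equations are uniquely solvable and stable, which does not follow from stability of the HDM. It gives no bound on the number of HDM solves, which dominate the cost in the experiments of \cite{WZ}, or on the size of the sample mesh. General complexity theory does not supply a bound that reflects reducibility. In high dimension, a method that sees only $f$ and its derivatives needs $\Omega(\eps^{-(q+1)/q})$ evaluations on functions with a Lipschitz $q$th derivative \cite{CDHS}.

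The main contribution of this paper is a modification of EQP/TR whose number of HDM solves is controlled by the widths, with the best possible exponent. The model is an augmented Lagrangian restricted to the snapshot space, and it bounds $f$ from above. At a critical point of this model, the true gradient is bounded by a product of distances from new snapshots to the current space. The widths limit how often these distances can be large, wherever the optimizer chooses to sample.

Several ingredients are known. The augmented Lagrangian is of the type introduced by Di Pillo and Grippo \cite{DG} and used for design optimization in \cite{HG}. Minimum-residual reduced models and trust regions defined by error indicators appear in \cite{YM,ZF,QGVW,ZCK}. Error bounds in product form are the basis of dual-weighted residual methods \cite{BR}. The determinant argument that relates distances to widths comes from \cite{DPW}, and it was applied to arbitrary sequences in \cite{WSH}; see also \cite{LS}. Our lower bound uses the randomly rotated chains and the radial confinement of \cite{CDHS}. With these tools we obtain:
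\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\lim_k\norm{\nabla f(\mu_k)}=0$ under hypotheses on the HDM alone (Theorem~\ref{thm:main}(a)),
\item bounds on the number of HDM solves in terms of the widths (Theorem~\ref{thm:main}(b),(c)),
\item polylogarithmic bounds on the sample mesh and on the number of full-mesh evaluations for analytic problems (Corollary~\ref{cor:analytic}), and
\item a lower bound that matches (ii) for every algebraic decay rate $s\ge1/2$ (Theorem~\ref{thm:lower}).
\end{enumerate}
In exchange we ask for one more derivative of the HDM than \cite{WZ} does, and for two more linear solves per iteration.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:hyper} defines the hyperreduced model and gives the error estimates. Section~\ref{sec:tr} presents the trust-region method and its convergence theory, and Section~\ref{sec:lower} proves the lower bound. The assumptions and the supporting proofs are collected in the appendices.

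\section{Problem formulation}\label{sec:problem}
This section introduces the governing equations (Section~\ref{sec:gov}) and the optimization problem (Section~\ref{sec:opt}). Norms are Euclidean norms and the operator norms they induce.

\subsection{Governing equations}\label{sec:gov}
As in \cite{WZ}, the state $u\in\R^{N_u}$ solves $r(u,\mu)=0$ for a given parameter $\mu\in\R^{N_\mu}$. The residual $r$ and the quantity of interest $j$ are assembled from $N_e$ elements,
\[
r(u,\mu)=\sum_{e=1}^{N_e}P_e\,r_e(u,\mu),\qquad j(u,\mu)=\sum_{e=1}^{N_e}j_e(u,\mu).
\]
Here $P_e$ is an assembly matrix, and $r_e$, $j_e$ are twice continuously differentiable functions of $\mu$ and of the unknowns on element $e$ and its neighbors. We combine the state and the adjoint into $z=(u,\lambda)$ and write $x=(z,\mu)$. The Lagrangian and its gradient in $z$ are
\[
L(x)=j-\lambda^Tr=\sum_eL_e(x),\qquad L_e=j_e-\lambda^TP_er_e,\qquad F(x)=\nabla_zL(x).
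\]
Up to sign, $F$ consists of the adjoint and primal residuals. Assign each component of $F$ to one element containing the corresponding unknown, and let $R_e$ be the sum of the squares of the components assigned to $e$. Then $R:=\norm F^2=\sum_eR_e$, and each $R_e$ can be evaluated on a patch around its element.

\subsection{Optimization formulation}\label{sec:opt}
Let $z^\star(\mu)=(u^\star(\mu),\lambda^\star(\mu))$ be the zero of $F(\cdot,\mu)$. Starting from $\mu_0$, we seek critical points of
\[
f(\mu)=j(u^\star(\mu),\mu)=L(z^\star(\mu),\mu),\qquad \nabla f(\mu)=\nabla_\mu L(z^\star(\mu),\mu).
\]
An \emph{HDM solve} computes $z^\star(\mu)$ and one directional derivative $Dz^\star(\mu)v$. It consists of one nonlinear solve and three linear solves with $\partial r/\partial u$ or its transpose.

Our standing hypothesis is Assumption~\ref{as:hdm} in Appendix~\ref{app:assume}. It says that $F$ controls the error in $z$, that $F$ has $p\ge2$ bounded derivatives, and that $f$ is bounded below, all with a single constant $M$. Reducibility is measured by the Kolmogorov widths
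\[
d_n(\mathcal K)=\inf_{\dim Y\le n}\ \sup_{w\in\mathcal K}\dist(w,Y),\qquad n\ge0,
\]
of the solution manifold $\Mcal=z^\star(\Dcal)$, where $\Dcal=\{\mu: f(\mu)\le f(\mu_0)+1\}$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the constants in the hypotheses of the statement at hand.

\section{Hyperreduction}\label{sec:hyper}
We now define the reduced model (Section~\ref{sec:rom}) and its quadrature rule (Section~\ref{sec:eqp}). Section~\ref{sec:err} gives the estimates on which the convergence theory rests.

\subsection{Projection-based model reduction}\label{sec:rom}
Let $V\subset\R^{2N_u}$ be a subspace of dimension $n$ and let $X=V\times\R^{N_\mu}$. For a penalty parameter $\beta>0$, the reduced model is the restriction to $X$ of
\[
m=L+\frac\beta2R=\sum_em_e,\qquad m_e=L_e+\frac\beta2R_e.
\]
We write $\nabla_X$ and $\nabla_V$ for the orthogonal projections of the gradient onto $X$ and $V\times\{0\}$. The model is decreased jointly in $z$ and $\mu$. No reduced state equation is ever solved, so its solvability need not be assumed.

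\subsection{Empirical quadrature procedure}\label{sec:eqp}
Weights $\rho\in\R^{N_e}$ define the hyperreduced functions $\tilde m=\sum_e\rho_em_e$ and $\tilde R=\sum_e\rho_eR_e$. Let $A(x)$ be the $N_e\times(n+N_\mu+2)$ matrix whose $e$th row is $(m_e(x),R_e(x),\nabla_Xm_e(x))$, with the gradient written in an orthonormal basis of $X$. Forming $A(x)$ is called a \emph{full-mesh evaluation}.

Given a finite training set $\Xi\subset X$, we take $\rho$ to be a vertex of the polytope
\begin{equation}\label{eq:eqp}
\Big\{\rho\ge0:\ \sum_e\rho_e=N_e,\quad A(x)^T(\rho-\one)=0\ \text{ for all }x\in\Xi\Big\}.
\end{equation}
The polytope is compact and contains the vector of ones $\one$, so it has a vertex. A vertex has no more nonzero entries than there are equality constraints. Hence
\begin{equation}\label{eq:sparse}
\#\{e:\rho_e\ne0\}\le1+|\Xi|(n+N_\mu+2),\qquad \norm{\rho-\one}\le2N_e.
\end{equation}

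\subsection{Error estimation}\label{sec:err}
The next theorem holds for every subspace $V$, with constants that do not depend on $V$.

\begin{theorem}\label{thm:err}
Suppose Assumption~\ref{as:hdm} holds and $\beta\ge4M^3$. Let $x=(z,\mu)\in X$ satisfy $\norm{F(x)}\le1/(2M^3)$, let $v\in\R^{N_\mu}$ be a unit vector, and set
\[
\sigma=\dist(z^\star(\mu),V),\qquad\tau=\dist(Dz^\star(\mu)v,V).
\]
Then, with $c_1$ depending only on $M$,
\begin{align}
f(\mu)+\sigma^2&\le m(x),\label{eq:major}\\
\norm{F(x)}&\le4M\sigma+2M\beta^{-1}\norm{\nabla_Vm(x)},\label{eq:quasi}\\
|\nabla f(\mu)^Tv|&\le c_1\big(\norm{\nabla_Xm(x)}+\beta\sigma(\sigma+\tau)\big).\label{eq:prod}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:err}.
\end{proof}

\begin{remark}
If $v$ is parallel to $\nabla f(\mu)$, then \eqref{eq:prod} bounds the whole gradient. For this reason one directional derivative per iteration suffices, however large $N_\mu$ is.
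\end{remark}

\section{Trust-region method using hyperreduced models}\label{sec:tr}
The trust region is the set on which $\norm F$ is at most a fixed multiple of a radius $\Delta$. Steps in $\mu$ may therefore be long wherever the basis is adequate. Section~\ref{sec:sub} treats the subproblem, and Section~\ref{sec:outer} gives the complete method and its analysis.

\subsection{The subproblem and on-the-fly training}\label{sec:sub}
The subproblem is solved by descent on the hyperreduced model. The last step is then checked on the full mesh. If the check fails, a point where the quadrature lost accuracy joins the training set.

\begin{algo}[Trust-region subproblem]\label{alg:sub}
The input consists of a center $\mu_k$ with $f(\mu_k)\le f(\mu_0)$, a subspace $V\ni z^\star(\mu_k)$, and numbers $\beta\ge2$, $0<\Delta\le2/\beta$, and $0<g\le\norm{\nabla f(\mu_k)}$. Set
\[
\eta=\min\{\Delta,g/\beta\},\qquad t=\eta/\beta^2,\qquad\zeta=t\eta/\beta,\qquad x^0=(z^\star(\mu_k),\mu_k),\qquad\Xi=\{x^0\}.
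\]
\begin{enumerate}[itemsep=2pt]
\item \textbf{Training.} Compute a vertex $\rho$ of \eqref{eq:eqp}. Call a point $x$ \emph{accurate} if $\norm{A(x)^T(\rho-\one)}\le\zeta$.
\item \textbf{Descent.} For $i=0,1,\dots$, call $x^i$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\tilde m(x^i)\le f(\mu_k)-it\eta/2,\qquad\tilde R(x^i)\le4\Delta^2,\qquad i\le\beta^3/\eta^2,
\end{equation}
and set
\[
(a^i,\theta^i)=\begin{cases}(\nabla_X\tilde m(x^i),\ \eta)&\text{if }\tilde R(x^i)\le\Delta^2,\\ (\nabla_V\tilde m(x^i),\ 8\Delta)&\text{otherwise.}\end{cases}
\]
If $x^i$ is admissible and $\norm{a^i}>\theta^i$, continue with $x^{i+1}=x^i-ta^i/\norm{a^i}$. Otherwise halt and set $\ell=i$.
\item \textbf{Verification.} If $x^{\ell-1}$ and $x^\ell$ are both accurate, return $x^\ell$ when it is admissible, and return failure when it is not.
\item \textbf{Refinement.} Otherwise bisect between the index $0$ and an inaccurate index to find $i$ such that $x^{i-1}$ is accurate and $x^i$ is not. Add $x^i$ to $\Xi$ and go to Step 1.
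\end{enumerate}
\end{algo}

The quadrature is exact at $x^0$. Thus $x^0$ is accurate and admissible, and $\norm{a^0}=\norm{\nabla f(\mu_k)}>\eta$, so $\ell\ge1$.

When the algorithm returns a point $(\check z,\check\mu)$, we perform an HDM solve at $\check\mu$. Let $v$ be a unit vector with $\nabla f(\check\mu)^Tv=\norm{\nabla f(\check\mu)}$, and set
\begin{equation}\label{eq:st}
w=Dz^\star(\check\mu)v,\qquad\sigma=\dist(z^\star(\check\mu),V),\qquad\tau=\dist(w,V).
\end{equation}
The candidate is assessed by the two computable conditions
\begin{gather}
f(\check\mu)\le f(\mu_k)-\sigma^2,\label{eq:T1}\\
\sigma\ge\Delta/\beta\qquad\text{or}\qquad\norm{\nabla f(\check\mu)}\le g/2+\beta^2\sigma(\sigma+\tau).\label{eq:T2}
\end{gather}

\begin{lemma}\label{lem:sub}
Suppose Assumption~\ref{as:hdm} holds. Algorithm~\ref{alg:sub} terminates after at most $N_e$ passes, each with $O(\log(\beta/\eta))$ full-mesh evaluations. There is $\beta_*\ge2$, depending only on $M$, such that for $\beta\ge\beta_*$ it returns a point satisfying \eqref{eq:T1} and \eqref{eq:T2}.
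\end{lemma}
\begin{proof}
By \eqref{eq:adm} we have $\ell\le\beta^3/\eta^2+1$, which bounds the cost of the bisection. The vector $\rho-\one$ is orthogonal to $\one$ and to the columns of $A(x)$ for all $x\in\Xi$. It is not orthogonal to all columns of $A$ at an inaccurate point. Each refinement therefore enlarges the span of these vectors in $\R^{N_e}$, and there are at most $N_e$ passes.

From now on $\beta$ is large in terms of $M$. Note that $\eta\le\Delta\le2/\beta$, $t\le\Delta/\beta^2$, and $\zeta\le\Delta^2/8$. In the final pass, write $x=x^{\ell-1}$, $x'=x^\ell$, and $a=a^{\ell-1}$. Both points are accurate and $x$ is admissible. We first show that $x'$ is admissible.

\emph{Decrease of the model.} We have $\norm{F(x)}\le3\Delta$, so by (A1) the $z$-component of $x$ is within $3M\Delta$ of the HDM solution. Since $z^\star$ is $M^2$-Lipschitz, the segment $[x,x']$ lies in the set $\mathcal T$ of (A2). On $\mathcal T$ we have $\norm F\le M$, and hence $\norm{D^2m}\le3\beta M^2$. Therefore
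\begin{equation}\label{eq:dec}
m(x')-m(x)\le-t\norm a+t\zeta+\tfrac32\beta M^2t^2\le-t(\norm a-\eta/4).
\end{equation}
As $\norm a>\eta$, it follows that $\tilde m(x')-\tilde m(x)\le-3t\eta/4+2\zeta\le-t\eta/2$. This gives the first condition in \eqref{eq:adm}.

\emph{Size of the residual.} If $\tilde R(x)\le\Delta^2$, then $\norm{F(x')}\le(\Delta^2+\zeta)^{1/2}+Mt\le3\Delta/2$, so $\tilde R(x')\le4\Delta^2$. Otherwise the step changes only $z$, and $\norm a>8\Delta$. Then \eqref{eq:dec} gives $m(x')-m(x)\le-7t\Delta$, while
\[
L(x')-L(x)\ge-t\norm{F(x)}-Mt^2/2\ge-4t\Delta.
\]
Subtracting, we get $R(x')-R(x)\le-6t\Delta/\beta\le-6\zeta$. Hence $\tilde R(x')\le\tilde R(x)\le4\Delta^2$.

\emph{Length of the path.} We now know that $\norm{F(x')}\le3\Delta$, so Theorem~\ref{thm:err} applies at $x'=(\check z,\check\mu)$. By \eqref{eq:major},
\begin{equation}\label{eq:chain}
\inf f\le f(\check\mu)+\sigma^2\le m(x')\le f(\mu_k)-\ell t\eta/2+\zeta.
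\end{equation}
With (A3) this gives $\ell\le2(M+1)\beta^2/\eta^2\le\beta^3/\eta^2$. Thus $x'$ is admissible, it is returned, and $\norm{a^\ell}\le\theta^\ell$.

\emph{Acceptance conditions.} Since $\ell\ge1$ and $\zeta\le t\eta/2$, \eqref{eq:chain} implies \eqref{eq:T1}. If $\tilde R(x')>\Delta^2$, then $\norm{F(x')}\ge\Delta/2$ and $\norm{\nabla_Vm(x')}\le9\Delta$. In this case \eqref{eq:quasi} gives $\sigma\ge\Delta/(16M)\ge\Delta/\beta$. If $\tilde R(x')\le\Delta^2$, then $\norm{\nabla_Xm(x')}\le2\eta\le2g/\beta$. In this case \eqref{eq:prod} gives the second alternative of \eqref{eq:T2} once $\beta\ge4c_1$.
\end{proof}

\subsection{Global convergence and the number of HDM solves}\label{sec:outer}
The outer iteration adjusts $\beta$ and $\Delta$ until the steps are accepted. It does not need to know $M$, $p$, or the widths.

\begin{algo}[Trust-region method with hyperreduced models]\label{alg:tr}
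Choose $\Delta_0\in(0,1]$, and set $\beta_0=2$ and $V_0=\spn\{z^\star(\mu_0)\}$. For $k=0,1,\dots$, as long as $\nabla f(\mu_k)\ne0$, do the following.
\begin{enumerate}[itemsep=2pt]
\item \textbf{Step computation.} Run Algorithm~\ref{alg:sub} with $\mu_k$, $V_k$, $\beta_k$, $\Delta_k$, and $g_k=\min_{i\le k}\norm{\nabla f(\mu_i)}$.
\item \textbf{Step acceptance.} If a point $(\check z_k,\check\mu_k)$ is returned, solve the HDM at $\check\mu_k$ and compute $w_k,\sigma_k,\tau_k$ from \eqref{eq:st}. Accept the step if \eqref{eq:T1} and \eqref{eq:T2} hold. In every other case reject it.
\item \textbf{Update.} After an accepted step, keep $\beta$ and $\Delta$ and set
\begin{equation}\label{eq:basis}
\mu_{k+1}=\check\mu_k,\qquad V_{k+1}=V_k+\spn\{z^\star(\check\mu_k),w_k\}.
\end{equation}
After a rejected step, keep $\mu$ and $V$ and set $\beta_{k+1}=2\beta_k$, $\Delta_{k+1}=\Delta_k/2$.
\end{enumerate}
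\end{algo}

Let $N(\eps)$ be the number of indices $k$, over the entire run, with $\norm{\nabla f(\mu_k)}>\eps$. A center with gradient norm at most $\eps$ is reached after at most $N(\eps)+1$ HDM solves, and the basis then has at most $2N(\eps)+1$ vectors.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:hdm} holds. For all $0<\eps\le\min\{1/2,\Delta_0^2\}$, Algorithm~\ref{alg:tr} satisfies the following bounds.
\begin{enumerate}[label=(\alph*)]
\item $N(\eps)\le C\eps^{-2}$. In particular, either the method stops at a critical point or
\[
\lim_{k\to\infty}\norm{\nabla f(\mu_k)}=0.
\]
This remains true under arbitrary truncation of the basis, provided $z^\star(\mu_k)\in V_k$ for all $k$.
\item If $d_n(\Mcal)\le W(n+1)^{-s}$ for all $n\ge0$, where $s>0$, then
\[
N(\eps)\le C\eps^{-1/\gamma},\qquad\gamma=\max\{s,\tfrac12\}+s\Big(1-\frac1p\Big).
\]
For $s\ge1/2$ this reads $N(\eps)\le C\eps^{-p/((2p-1)s)}$.
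\item If $d_n(\Mcal)\le W\exp(-b(n+1)^\alpha)$ for all $n\ge0$, where $b,\alpha>0$, then
\[
N(\eps)\le C\big(\log(1/\eps)\big)^{\max\{1,1/\alpha\}}.
\]
\end{enumerate}
The constants depend only on $M$, $p$, and the constants in the width bound. They do not depend on $N_u$, $N_\mu$, $N_e$, or $\Delta_0$.
\end{theorem}
\begin{proof}
By \eqref{eq:T1} the values $f(\mu_k)$ do not increase, and $\beta_k\Delta_k=2\Delta_0\le2$. The input of Algorithm~\ref{alg:sub} is therefore always valid. By Lemma~\ref{lem:sub} there are at most $\log_2\beta_*$ rejections. Hence $\beta_k\le2\beta_*$ and $\Delta_k/\beta_k\ge c\Delta_0\ge c\sqrt\eps$ for all $k$.

Consider an accepted step with $\norm{\nabla f(\mu_{k+1})}>\eps$. If the first alternative of \eqref{eq:T2} holds, or if $\beta_k^2\sigma_k(\sigma_k+\tau_k)\ge\eps/4$, then
\begin{equation}\label{eq:big}
\sigma_k(\sigma_k+\tau_k)\ge c_2\eps
\end{equation}
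with $c_2>0$ depending only on $M$. In the remaining case, \eqref{eq:T2} gives
\[
\norm{\nabla f(\mu_{k+1})}\le g_k/2+\norm{\nabla f(\mu_{k+1})}/4,
\]
so that $\eps<g_{k+1}\le2g_k/3$. Since $g_k$ is nonincreasing and $g_0\le C$ by \eqref{eq:basic}, this case occurs at most $C\log(1/\eps)$ times. Consequently
\begin{equation}\label{eq:count}
N(\eps)\le C\log(1/\eps)+\#\{\text{accepted steps satisfying \eqref{eq:big}}\}.
\end{equation}

Suppose $S_n$ and $T_n$ are numbers such that fewer than $n$ accepted steps have $\sigma_k>S_n$, and fewer than $n$ have $\tau_k>T_n$. Then the last term of \eqref{eq:count} is less than $2n$ whenever
\begin{equation}\label{eq:ST}
S_n(S_n+T_n)<c_2\eps.
\end{equation}
It remains to find such numbers in each case.

(a) Summing \eqref{eq:T1} over the accepted steps gives $\sum\sigma_k^2\le M$, and $\tau_k\le M^2$ by \eqref{eq:basic}. We may take $S_n=(M/n)^{1/2}$ and $T_n=M^2$. Then \eqref{eq:ST} holds for some $n\le C\eps^{-2}$. So far we have used only $z^\star(\mu_k)\in V_k$.

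(b) By \eqref{eq:basis}, $V_k$ contains the snapshots of all earlier accepted steps. Take any $n$ accepted steps, in order. Each of their snapshots $z^\star(\check\mu_k)$ lies in $\Mcal$, at distance at least $\sigma_k$ from the span of the preceding ones. By Lemma~\ref{lem:width}, the smallest of these $\sigma_k$ is at most $Cn^{-s}$. Together with (a), this allows $S_n=Cn^{-\max\{s,1/2\}}$. The vectors $w_k$ of accepted steps lie in the set $\Mcal'$ of Lemma~\ref{lem:tangent}, whose widths are at most $C(n+1)^{-s(1-1/p)}$. The same argument therefore allows $T_n=Cn^{-s(1-1/p)}$. Thus $S_n(S_n+T_n)\le Cn^{-\gamma}$, and \eqref{eq:ST} holds for some $n\le C\eps^{-1/\gamma}$.

(c) Lemma~\ref{lem:width} now allows $S_n=C\exp(-cn^\alpha)$, and we keep $T_n=M^2$. Then \eqref{eq:ST} holds for some $n\le C(\log(1/\eps))^{1/\alpha}$.
\end{proof}

Theorem~\ref{thm:main} counts HDM solves. For analytic problems, the same reasoning also controls the training of the quadrature rule.

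\begin{corollary}\label{cor:analytic}
Suppose Assumption~\ref{as:hdm} holds and that, for some $B\ge1$, the graph $\{(z^\star(\mu),\mu):\mu\in\Dcal\}$ lies in the ball of radius $B$ about the origin. Suppose $L$ and every $L_e$ extend holomorphically, with modulus at most $B$, to the complex $1/B$-neighborhood of this graph. Then there are $C,\eps_0>0$, depending only on $M$, $B$, and $N_\mu$, with the following property.

Let $0<\eps\le\min\{\eps_0,1/N_e\}$, $\Delta_0=\eps$, and $\Lambda=\log(1/\eps)$. Then Algorithm~\ref{alg:tr} reaches a center with $\norm{\nabla f}\le\eps$ using at most $C\Lambda^{N_\mu}$ HDM solves and $C\Lambda^{6N_\mu+2}$ full-mesh evaluations. Every weight vector used on the way has at most $C\Lambda^{6N_\mu+1}$ nonzero entries.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:width}.
\end{proof}

\begin{remark}
A tolerance above $\min\{\eps_0,1/N_e\}$ is met by running the method with this smaller value. The three quantities in Corollary~\ref{cor:analytic} can therefore always be made polylogarithmic in $N_e/\eps$. We have not tried to optimize the exponents.
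\end{remark}

\begin{remark}
For $s>p/(2p-1)$, the exponent in Theorem~\ref{thm:main}(b) is below $1$, and hence below the black-box exponent $(q+1)/q$ of every order $q$. For example, $p=s=2$ gives $O(\eps^{-1/3})$ solves. No convexity or nondegeneracy of $f$ is required. For a family of meshes, the bound is uniform as long as $M$ and the width bound are uniform in the norms used.
\end{remark}

\section{Optimality of the number of HDM solves}\label{sec:lower}
We now show that the exponent in Theorem~\ref{thm:main}(b) cannot be improved when $s\ge1/2$. Section~\ref{sec:class} specifies the competing methods, and Section~\ref{sec:hard} constructs the hard problems.

\subsection{Projection-based methods}\label{sec:class}
A \emph{projection-based method} maintains a subspace $U\subset\R^{N_u}$, initially $\{0\}$. It learns about the problem only through two kinds of query.
\begin{itemize}[itemsep=2pt]
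\item An \emph{HDM query} at any $\mu$ returns $f$, $u^\star$, $\lambda^\star$, and all their partial derivatives of every order at $\mu$. All returned state and adjoint vectors, including the derivatives, are added to $U$.
\item A \emph{reduced query} at any point of $U\times U\times\R^{N_\mu}$ returns, for every element $e$, the values and all derivatives at that point of the restrictions of $L_e$ and $R_e$ to $U\times U\times\R^{N_\mu}$.
\end{itemize}
The method may be randomized, may compute freely between queries, and may output any parameter. Reduced queries supply Galerkin residuals, reduced adjoints and sensitivities, the residual norm $\norm F$, and the element data needed to train a quadrature rule. Both EQP/TR and Algorithm~\ref{alg:tr} are therefore projection-based methods.

\begin{theorem}\label{thm:lower}
Let $p\ge2$ be an integer and let $s\ge1/2$. There are $M,W,c,C>0$, depending only on $p$ and $s$, with the following property. Let $n,T\ge1$ and $N_\mu\ge Cn\log(n+T)$. Consider a projection-based method that makes fewer than $n$ HDM queries and at most $T$ reduced queries. Then there is a problem with $N_e=n$, $N_u=2n$, and $\partial r/\partial u=I$ that satisfies Assumption~\ref{as:hdm} and $d_i(\Mcal)\le W(i+1)^{-s}$ for all $i\ge0$, and on which the output $\mu$ of the method satisfies
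\[
\norm{\nabla f(\mu)}\ge c\,n^{-s(2-1/p)}
\]
with probability at least $1/2$.
\end{theorem}

Take $N_\mu=n^2$, with $n$ a small multiple of $\eps^{-p/((2p-1)s)}$. It follows that a method needs $\Omega(\eps^{-p/((2p-1)s)})$ HDM queries if its number of reduced queries is polynomial in the dimensions and $1/\eps$. Algorithm~\ref{alg:tr} is such a method, since it makes $O(N_e\eps^{-2})$ reduced queries per iteration until it reaches the tolerance. It is therefore optimal in this class, even against methods that receive all sensitivities for free.

\subsection{Construction and proof}\label{sec:hard}
The objective decreases along $n$ hidden directions, one after another. Each direction is recorded in the phase of a small block of the adjoint. The norm of the residual does not see this phase, so each direction costs one HDM query.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: a chain function.} Fix smooth functions $\psi,\vartheta:\R\to[0,1]$ and $\phi:\R\to\R$ such that
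\begin{itemize}[itemsep=0pt]
\item $\psi=1$ on $[-1,1]$ and $\psi=0$ outside $(-2,2)$;
\item $\vartheta=1$ on $(-\infty,3]$ and $\vartheta=0$ on $[4,\infty)$;
\item $0\le\phi'\le1$, $\phi=0$ on $[-\frac12,\frac12]$, $\phi'=1$ on $(-\infty,-1]\cup[1,5]$, and $\phi'=0$ on $[6,\infty)$.
\end{itemize}
For $\xi\in\R^n$ define
\[
\omega_i(\xi)=\psi(\xi_i)\,\psi\Big(2\sum_{l<i}\vartheta(\xi_l)^2\Big),\qquad
G(\xi)=-\sum_{i=1}^n\phi(\xi_i)-\kappa\sum_{i=1}^n\omega_i(\xi)^2\sin\xi_i.
\]
If $|\xi_i|\le2$, then every $\omega_l$ with $l>i$ vanishes near $\xi$. If $|\xi_i|>2$, then $\omega_i$ vanishes near $\xi$. So near any point at most one $\omega_i$ is not identically zero. The maps $\xi\mapsto(\vartheta(\xi_l))_{l<i}$ and $y\mapsto\psi(2\norm y^2)$ have derivatives of each positive order bounded independently of the dimension. The same is therefore true of the $\omega_i$. Fix an absolute constant $\kappa\in(0,1)$ so that the second term of $G$ has gradient of norm at most $1/2$. Then
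\[
G(0)=0,\qquad G\ge-7n,\qquad\norm{\nabla G}\le2\sqrt n,\qquad\norm{\nabla^2G}\le C.
\]

Let $Q=[q_1\cdots q_n]\in\R^{N_\mu\times n}$ have orthonormal columns. For $y\in\R^{N_\mu}$ set $\pi(y)=\psi(\norm y^2/\varrho^2)\,y$. This map is the identity for $\norm y\le\varrho$. It satisfies $\norm\pi\le\sqrt2\varrho$ and $\norm{D^k\pi}\le C_k\varrho^{1-k}$, where $C_k\ge1$ depends only on $k$. Choose $\varrho=20(2C_1\sqrt n+1)/\kappa$ and define
\[
\xi=Q^T\pi(y),\qquad H(y)=G(\xi)+\frac\kappa{40}\norm y^2.
\]
Since $\varrho\ge\sqrt n$, we have $\norm{\nabla^2H}\le C$. We claim that
\begin{equation}\label{eq:large}
|\xi_n|<1/2\quad\Longrightarrow\quad\norm{\nabla H(y)}\ge\kappa/4.
\end{equation}
If $\norm y\ge\varrho$, then $\norm{\nabla H}\ge\kappa\varrho/20-2C_1\sqrt n=1$. If $\norm y<\varrho$, then $q_i^T\nabla H=\partial_iG+\kappa\xi_i/20$. When some $\xi_i$ lies in $(-\infty,-1]\cup[1,5]$, this number is at most $-1+\frac12+\frac14$. Otherwise let $i$ be the first index with $|\xi_i|<1$. All earlier coordinates exceed $5$, so $\omega_i=1$ near $\xi$ and the other $\omega_l$ vanish there. Hence $q_i^T\nabla H\le-\kappa\cos1+\kappa/20\le-\kappa/4$. This proves \eqref{eq:large}.

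\emph{Step 2: the HDM.} Put $a=n^{-s}$, $h=a^{1/p}$, $y=\mu/h$, and $\mu_0=0$. Element $i$ carries its own unknowns $u_i\in\R^2$, with
\[
r_i=u_i-a\omega_i(\xi)\binom10,\qquad
j_i=-\kappa a\omega_i(\xi)\,u_i^T\binom{\sin\xi_i}{\cos\xi_i}-a^2\phi(\xi_i)+\frac{\kappa a^2}{40n}\norm y^2.
\]
The solutions are $u_i^\star=a\omega_i(1,0)^T$ and $\lambda_i^\star=-\kappa a\omega_i(\sin\xi_i,\cos\xi_i)^T$. Moreover,
\[
f(\mu)=a^2H(\mu/h),\qquad L=f-(\lambda-\lambda^\star)^T(u-u^\star),\qquad
R_i=\norm{u_i-u_i^\star}^2+\norm{\lambda_i-\lambda_i^\star}^2.
\]
Thus $\norm F=\norm{z-z^\star}$, which gives (A1). For $1\le k\le p$ we have $\norm{D^kz^\star}\le Ca/h^k\le C$, and also $\norm{\nabla^2f}\le Ca^2/h^2\le C$. This gives (A2). Since $s\ge1/2$, we have $f(0)-\inf f\le7na^2\le7$, which gives (A3). The set $\Mcal$ lies in the ball of radius $2a$ in $\R^{4n}$, so $d_i(\Mcal)\le2\cdot4^s(i+1)^{-s}$ for all $i$.

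By \eqref{eq:large}, $\norm{\nabla f}\ge\kappa a^2/(4h)=\frac\kappa4n^{-s(2-1/p)}$ wherever $|\xi_n|<1/2$. It remains to show that the output is likely to have this property.

\emph{Step 3: what a query reveals.} Suppose that $k<n$ HDM queries have been answered and that the vectors in $U$ are supported on elements $1,\dots,k$. Call a parameter chosen at this stage \emph{uninformed} if $|\xi_i|<1/2$ for all $i>k$.

Near an uninformed parameter, $\phi(\xi_i)=0$ for $i>k$, $\omega_i=0$ for $i>k+1$, and $\omega_{k+1}$ depends only on $\xi_1,\dots,\xi_k$. For $i>k$, the restrictions to $U\times U\times\R^{N_\mu}$ are locally
\[
L_i=\frac{\kappa a^2}{40n}\norm y^2,\qquad R_i=(1+\kappa^2)a^2\omega_i^2.
\]
For $i\le k$, the functions $L_i$ and $R_i$ involve only $q_1,\dots,q_i$. So the answer to a reduced query at an uninformed parameter is unchanged if the columns $q_i$ with $i>k$ are replaced by zero. Likewise, the answer to an HDM query there is unchanged if the columns with $i>k+1$ are replaced by zero. After such an HDM query, $U$ is supported on elements $1,\dots,k+1$.

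\emph{Step 4: random directions.} Draw $Q$ uniformly among matrices with orthonormal columns. Consider the auxiliary run, with the same query budgets, in which every query is answered with the columns replaced by zero as in Step 3. If all its queries and its output are uninformed, then by induction it coincides with the true run.

In the auxiliary run, the parameters chosen before the $i$th HDM answer depend only on $q_1,\dots,q_{i-1}$ and the random seed of the method. Given these, $q_i$ is uniform on the unit sphere of a subspace of dimension at least $N_\mu-n$. For $q$ uniform on the unit sphere of $\R^d$ and $\norm v\le1$, one has $\Pr(|q^Tv|\ge\theta)\le2\exp(-d\theta^2/2)$ \cite[Lemma 2.2]{Ball}. There are $n$ columns and at most $n+T$ chosen parameters, and $\norm\pi\le\sqrt2\varrho$. So the probability that some chosen parameter is not uninformed is at most
\[
2n(n+T)\exp\Big(-\frac{N_\mu-n}{16\varrho^2}\Big).
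\]
Since $\varrho^2=O(n)$, this is at most $1/2$ when $N_\mu\ge Cn\log(n+T)$ with $C$ large. The output is chosen after fewer than $n$ HDM answers, so it satisfies $|\xi_n|<1/2$ with probability at least $1/2$. By averaging, the same holds for some fixed $Q$.
\end{proof}

\section{Conclusion}
We have shown that on-the-fly hyperreduction can be made globally convergent under assumptions on the HDM alone. The number of HDM solves is governed by the Kolmogorov widths of the solution manifold. When the widths decay like $n^{-s}$ with $s\ge1/2$, the optimal number for projection-based methods with polynomially many reduced queries is of order $\eps^{-p/((2p-1)s)}$.

Several questions remain open. We do not claim optimality for $s<1/2$ or for exponentially decaying widths. Our rates concern the modified method, and we do not know whether the original EQP/TR iteration attains them. Finally, the results are theoretical. The fixed-step descent in Algorithm~\ref{alg:sub} was chosen to keep the proof short, and a numerical study with a faster inner solver is left for future work.

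\appendix
\section{Regularity and boundedness assumptions}\label{app:assume}
\begin{assume}\label{as:hdm}
There are an integer $p\ge2$ and a constant $M\ge1$ such that the following hold.
\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=3em,itemsep=2pt]
\item For each $\mu\in\R^{N_\mu}$, the map $F(\cdot,\mu)$ has a zero $z^\star(\mu)$, and $\min\{1,\norm{z-z^\star(\mu)}\}\le M\norm{F(z,\mu)}$ for all $z$.
\item $F$ is $p$ times continuously differentiable near $\mathcal T=\{(z,\mu):\norm{z-z^\star(\mu)}\le1\}$. On $\mathcal T$ we have $\norm{D^2L}\le M$ and $\norm{D^iF}\le M$ for $1\le i\le p$.
\item $f(\mu_0)-\inf f\le M$.
\end{enumerate}
\end{assume}

By (A1) the zero is unique, and $\partial F/\partial z$ has an inverse of norm at most $M$ there. By the implicit function theorem, $z^\star$ is of class $C^p$. Differentiating $F(z^\star(\mu),\mu)=0$ and $\nabla f=\nabla_\mu L(z^\star(\mu),\mu)$ gives the first three of the bounds
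\begin{equation}\label{eq:basic}
\norm{Dz^\star}\le M^2,\qquad\max_{1\le i\le p}\norm{D^iz^\star}\le C,\qquad\norm{\nabla^2f}\le2M^3,\qquad\sup_{\Dcal}\norm{\nabla f}\le C.
\end{equation}
The last one follows from $\norm{\nabla f}^2\le4M^3(f-\inf f)$.

\begin{remark}[Comparison with the hypotheses of \cite{WZ}]
Given (A2), condition (A1) follows, after enlarging $M$, from the HDM assumptions of \cite{WZ}. Those assumptions make $r(\cdot,\mu)$ injective. They also provide a constant $\kappa$ with $\norm{u-u^\star}\le\kappa\norm r$ and $\norm{(\partial r/\partial u)^{-1}}\le\kappa$ on the closed unit ball about $u^\star$. If $\norm w<1/(2\kappa)$, the minimizer of $\norm{r-w}$ over this ball is interior, so it solves $r=w$. By injectivity, every $u$ with $\norm{r(u,\mu)}<1/(2\kappa)$ lies in the ball. Since the adjoint residual is affine in $\lambda$, we then have $\norm{\lambda-\lambda^\star}\le\kappa(\norm F+M\norm{u-u^\star})$, and (A1) follows.

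The assumptions of \cite{WZ} on the hyperreduced models have no counterpart here. They are stated for every full-rank basis. For a basis with one column $v$ and unit weights, they require $v^T(\partial r/\partial u)v\ne0$. This fails for indefinite Jacobians, such as those of mixed discretizations of incompressible flow. Assumption~\ref{as:hdm} allows such Jacobians.
\end{remark}

\section{Proof of the error estimates}\label{app:err}
\begin{proof}[Proof of Theorem~\ref{thm:err}]
Write $E=z-z^\star(\mu)$, $F=F(x)$, and $K=\partial F/\partial z\,(x)$, and let $\Pi$ be the orthogonal projector onto $V$. By (A1), $\sigma\le\norm E\le M\norm F\le1/2$. Since $\nabla_zL$ vanishes at $z^\star$, we have $L(x)\ge f(\mu)-M\norm E^2/2$. Hence
\[
m(x)\ge f(\mu)+\Big(\frac\beta{2M^2}-\frac M2\Big)\norm E^2\ge f(\mu)+\sigma^2,
\]
which is \eqref{eq:major}.

Next, $\nabla_zm=F+\beta K^TF$, so $\norm{\nabla_zm}\le2\beta M\norm F$. Taylor's theorem gives $\norm{KE-F}\le M\norm E^2/2\le\norm F/4$. Therefore
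\[
E^T\nabla_zm\ge\big(\tfrac34\beta-M\big)\norm F^2\ge\tfrac12\beta\norm F^2.
\]
On the other hand, $z\in V$ implies $\norm{(I-\Pi)E}=\sigma$. Splitting $E=\Pi E+(I-\Pi)E$ gives
\[
E^T\nabla_zm\le M\norm F\norm{\nabla_Vm}+2\beta M\norm F\sigma.
\]
These two inequalities prove \eqref{eq:quasi}.

Finally, let $w=Dz^\star(\mu)v$ and $\dot x=(w,v)$, so that $\norm{\dot x}\le2M^2$. At $x^\star=(z^\star(\mu),\mu)$ we have $DF(x^\star)\dot x=0$ and $DL(x^\star)\dot x=\nabla f(\mu)^Tv$. The function $z'\mapsto DL(z',\mu)\dot x$ has gradient $DF(z',\mu)\dot x$. By (A2), this gradient has norm at most $M\norm{\dot x}\norm{z'-z^\star}$ on the segment from $z^\star$ to $z$. Since $Dm(x)\dot x=DL(x)\dot x+\beta F^TDF(x)\dot x$, we obtain
\[
|Dm(x)\dot x-\nabla f(\mu)^Tv|\le M\norm{\dot x}\big(\tfrac12\norm E^2+\beta\norm F\norm E\big)\le C\beta\norm F^2.
\]
Put $\chi=\norm{\nabla_Xm(x)}$. Splitting $\dot x=(\Pi w,v)+((I-\Pi)w,0)$ gives $|Dm(x)\dot x|\le2M^2\chi+2\beta M\norm F\tau$. Thus
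\[
|\nabla f(\mu)^Tv|\le C\chi+C\beta\norm F(\tau+\norm F).
\]
By \eqref{eq:quasi}, $\beta\norm F\le C(\beta\sigma+\chi)$. We use this twice, together with the boundedness of $\sigma$, $\tau$, and $\norm F$:
\[
\beta\norm F(\tau+\norm F)\le C\chi+C\beta\sigma\tau+C\sigma\beta\norm F\le C\chi+C\beta\sigma(\sigma+\tau).
\]
This proves \eqref{eq:prod}.
\end{proof}

\section{Width estimates and the analytic case}\label{app:width}
The first lemma is a form of the determinant argument of \cite{DPW,WSH}. We include its short proof.

\begin{lemma}\label{lem:width}
Let $y_1,\dots,y_\ell\in\mathcal K$, each at distance at least $\delta>0$ from the span of the preceding ones. Then
\begin{equation}\label{eq:width}
\delta\le3\Big(\prod_{i=1}^\ell d_{\lceil i/2\rceil-1}(\mathcal K)\Big)^{1/\ell}.
\end{equation}
If $d_n(\mathcal K)\le W(n+1)^{-s}$ for all $n$, then $\delta\le3W(6/\ell)^s$. If $d_n(\mathcal K)\le W\exp(-b(n+1)^\alpha)$ for all $n$, then $\delta\le3W\exp(-b(\ell/2)^\alpha/(\alpha+1))$.
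\end{lemma}
\begin{proof}
Let $\varsigma_1\ge\dots\ge\varsigma_\ell$ be the singular values of $[y_1\cdots y_\ell]$. A QR factorization shows that $\prod_i\varsigma_i\ge\delta^\ell$. By the Eckart--Young theorem, $\sum_{i>n}\varsigma_i^2\le\ell\,d_n(\mathcal K)^2$. For $n=\lceil i/2\rceil-1$, this sum contains at least $i/2$ terms that are no smaller than $\varsigma_i^2$. Hence $\varsigma_i^2\le(2\ell/i)\,d_{\lceil i/2\rceil-1}(\mathcal K)^2$. Multiplying over $i$ and using $\ell!\ge(\ell/3)^\ell$ gives \eqref{eq:width}. The special cases follow from the same bound on $\ell!$ and from $\sum_{i\le\ell}i^\alpha\ge\ell^{\alpha+1}/(\alpha+1)$.
\end{proof}

\begin{lemma}\label{lem:tangent}
Under Assumption~\ref{as:hdm}, the set $\Mcal'=\{Dz^\star(\mu)v:f(\mu)\le f(\mu_0),\ \norm v=1\}$ satisfies $d_n(\Mcal')\le C\,d_n(\Mcal)^{1-1/p}$.
\end{lemma}
\begin{proof}
By \eqref{eq:basic} there is $h_0>0$, depending only on $M$, such that $\mu+hv\in\Dcal$ whenever $f(\mu)\le f(\mu_0)$, $\norm v=1$, and $0\le h\le h_0$. Let $d>d_n(\Mcal)$, and let $Y$ be a subspace of dimension at most $n$ that approximates $\Mcal$ within $d$. For a unit vector $y\perp Y$, set $\varphi(h)=y^Tz^\star(\mu+hv)$. Then $|\varphi|\le d$ and $|\varphi^{(p)}|\le C$ on $[0,h_0]$.

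For $h\le h_0$, the Taylor polynomial of $\varphi$ at $0$ of degree $p-1$ is bounded by $d+Ch^p$ on $[0,h]$. Rescaling to $[0,1]$ and using the equivalence of norms on polynomials, we get $|\varphi'(0)|\le C(d+h^p)/h$. If $d\le1$, take $h=h_0d^{1/p}$. If $d>1$, use $|\varphi'(0)|\le M^2$. In both cases, the supremum over $y$ gives $\dist(Dz^\star(\mu)v,Y)\le Cd^{1-1/p}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:analytic}]
We may take $p=2$. Throughout the proof, $\eps_0$ is sufficiently small.

\emph{Step 1: HDM solves.} Cauchy's estimates bound the derivatives of $F$ on any smaller complex neighborhood of the graph. Fix $\mu'\in\Dcal$ and let $K=\partial F/\partial z\,(z^\star(\mu'),\mu')$, so that $\norm{K^{-1}}\le M$. Apply the contraction principle to $z\mapsto z-K^{-1}F(z,\mu)$. This gives $\varrho>0$, depending only on $M$ and $B$, such that $z^\star$ extends holomorphically to the complex ball of radius $2\varrho$ about $\mu'$, and $(z^\star(\mu),\mu)$ stays within $1/(8B)$ of $(z^\star(\mu'),\mu')$ there.

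Cover $\Dcal$ by at most $C$ balls of radius $\varrho$ centered in $\Dcal$. On each ball, the Taylor polynomial of $z^\star$ of degree $q$ has at most $(q+1)^{N_\mu}$ coefficients and error at most $C2^{-q}$. Hence $d_n(\Mcal)\le C\exp(-c(n+1)^{1/N_\mu})$. Theorem~\ref{thm:main}(c) gives $N(\eps)\le N(\eps^2)\le C\Lambda^{N_\mu}$.

\emph{Step 2: location of the training points.} Fix an iteration with $g_k>\eps$. Then $n=\dim V_k\le C\Lambda^{N_\mu}$, $\beta\le C$, $c\eps\le\eta\le\Delta\le\eps$, and $c\eps^2\le\zeta\le\eps^2$. Each point added to $\Xi$ lies within $t\le\eps$ of an accurate admissible point $(z,\mu)$. At that point $\norm F\le3\eps$, so $\norm{z-z^\star(\mu)}\le3M\eps$ and
\[
f(\mu)\le L(z,\mu)+C\eps^2\le m(z,\mu)+C\eps^2\le f(\mu_0)+C\eps^2.
\]
By \eqref{eq:basic}, every added point therefore lies in
\[
\mathcal S=\{(z,\mu)\in X:\ \mu\in\Dcal,\ \norm{z-z^\star(\mu)}\le C\eps\}.
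\]
Let $\mathcal G=\{A(x)\theta:x\in\mathcal S,\ \norm\theta=1\}\subset\R^{N_e}$. For each added point $x$, choose a unit vector $\theta$ with $(\rho-\one)^TA(x)\theta>\zeta$, where $\rho$ is the current weight vector. The vector $\rho-\one$ is orthogonal to the vectors chosen at earlier refinements. By \eqref{eq:sparse}, $A(x)\theta$ is at distance at least $\zeta/(2N_e)\ge\delta:=c\eps^3$ from their span.

\emph{Step 3: widths of $\mathcal G$.} The formula for $A(x)$ defines a holomorphic function on the complex $1/(2B)$-neighborhood of the graph. By Cauchy's estimates each row is bounded by $C$, so $\norm A\le C\sqrt{N_e}\le C\eps^{-1/2}$. In particular $d_0(\mathcal G)\le C\eps^{-1/2}$.

For $(z,\mu)\in\mathcal S$, replace $A(z,\mu)$ by its cubic Taylor polynomial in $z$ about $z^\star(\mu)$. The error is at most $C\eps^{-1/2}\eps^4$. Let $\mu'$ be the center of a covering ball that contains $\mu$. For fixed $z$, the cubic polynomial is holomorphic in the parameter on the ball of radius $2\varrho$ about $\mu'$, and it is bounded there by $C\eps^{-1/2}$. Truncating its Taylor series at $\mu'$ at a suitable degree $q\le C\Lambda$ adds an error of at most $\eps^{7/2}$.

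On each covering ball we have thus approximated $A$ by one real matrix polynomial, of degree at most $3$ in the $n$ coordinates of $z\in V_k$ and at most $q$ in $\mu$. The columns of all the coefficients span a space of dimension
\[
\nu\le C(n+1)^3(q+1)^{N_\mu}(n+N_\mu+2)\le C\Lambda^{5N_\mu},
\]
and $d_\nu(\mathcal G)\le C\eps^{7/2}\le\delta/10$.

\emph{Step 4: counting.} Suppose $J>2\nu$ points are added to $\Xi$. Then \eqref{eq:width} gives
\[
\delta\le3\cdot\frac\delta{10}\Big(\frac{10\,d_0(\mathcal G)}\delta\Big)^{2\nu/J},
\]
so $J\le C\nu\Lambda$. Each iteration therefore has at most $C\Lambda^{5N_\mu+1}$ passes, and the same bound holds for $|\Xi|$. By Lemma~\ref{lem:sub}, each pass uses at most $C\Lambda$ full-mesh evaluations. Multiplying by the number of iterations from Step 1 gives $C\Lambda^{6N_\mu+2}$ in total. The bound on the number of nonzero weights follows from \eqref{eq:sparse}.
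\end{proof}

\end{document}
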